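# On the solid angle of the elliptope at a vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The elliptope is the convex body of $n\times n$ correlation matrices. Laurent and Poljak proved that its normal cone has positive solid angle at the $2^{n-1}$ cut matrices and nowhere else, and they bounded this angle $\alpha_n$ from below by $2^{-\binom n2}$. We show that

$$\alpha_n=\exp\Big(-\kappa n+\beta\sqrt n+O\big(n^{1/4}\sqrt{\log n}\big)\Big),$$

where $\kappa\approx1.545$ and $\beta\approx2.87$ are given by an explicit saddle point problem in two real variables. This determines, to the same accuracy, the probability that the semidefinite relaxation of max-cut is exact on the complete graph with independent standard Gaussian weights. An expansion of the same form holds for the probability that a prescribed vertex is optimal when the weights are biased towards it by $\lambda/\sqrt n$, for any fixed $\lambda$.

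## 1 Introduction

Consider the set of correlation matrices

$$\mathcal L_n:=\{X\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\}.$$

We identify a correlation matrix with its entries above the diagonal. Then $\mathcal L_n$ is a convex body in $\mathbb R^{\binom n2}$, the *elliptope*. The *normal cone* $N(X)$ at $X\in\mathcal L_n$ consists of the vectors $w$ for which $X$ solves

$$\max_{Y\in\mathcal L_n}\ \sum_{i<j}w_{ij}y_{ij}.\tag{1}$$

Its *solid angle* $\alpha(X)$ is the fraction of the unit sphere that it covers or, equivalently, its standard Gaussian measure. The point $X$ is a *vertex* if $N(X)$ is full dimensional, that is, if $\alpha(X)>0$.

The main theorem of Laurent and Poljak [12, Theorem 2.5] states that $\alpha(X)>0$ if and only if $X$ is a *cut matrix* $xx^t$, $x\in\{\pm1\}^n$. All cut matrices have the same angle $\alpha_n$. Hence $p_n=2^{n-1}\alpha_n$ is the probability that a random direction $w$ is *exact*, meaning that (1) is solved by a vertex. The proof in [12] finds an orthant inside the normal cone. This gives $\alpha_n\ge2^{-\binom n2}$ and the corresponding bound for $p_n$ [12, Corollary 3.5].

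We sharpen this theorem by determining the size of the angle. For explicit positive constants $\kappa,\beta$, some constant $C$ and all $n\ge2$, we prove that

$$-C\,n^{1/4}\sqrt{\log n}\ \le\ \log\alpha_n+\kappa n-\beta\sqrt n\ \le\ C\log n.\tag{2}$$

Thus the exponent is linear in $n$, although the cone has dimension $\binom n2$, and it carries a positive correction of order $\sqrt n$.

The two terms arise as follows. The angle is, up to a polynomial factor, the probability that the sum of a random diagonal matrix and a Gaussian symmetric matrix is positive semidefinite. The term $\kappa n$ is the cost of achieving this by deforming the distribution of the diagonal entries. It is cheaper, however, to stop this deformation when the edge of the spectrum is still at a distance of order $n^{-1/2}$ below zero, and to let the Gaussian matrix do the rest. The saving is $\beta\sqrt n$.

**Contents of the paper.**

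In Section 2, we reduce the problem to the Gaussian measure of translates of the positive semidefinite cone. Section 3 supplies an auxiliary estimate for this measure, valid for every translate. In Section 4, we define $\kappa$ and $\beta$ and prove the main result, Theorem 4.4, which contains (2). Section 5 gives the consequences for the max-cut problem.

**Some related topics.**

The dimension of every normal cone of $\mathcal L_n$ was computed in [13]. De Carli Silva and Tunçel [6] extended the description of the vertices to related spectrahedra. The region of exact objectives is studied algebraically in [8]. The value $p_3=2-2/\sqrt3$ is due to Delorme (see [12]), and further computations for small graphs appear in [11].

For Gaussian $w$, Montanari and Sen [16] showed that the value of (1) is typically $(1+o(1))n^{3/2}$. This exceeds the typical value of the best vertex by a constant factor, so Gaussian concentration gives $p_n\le e^{-\delta n}$ for some $\delta>0$. Esfandiari and Hajiaghayi [10] recently proved that the typical rank of the optimum is asymptotic to a constant times $n^{2/5}$; see also [2] for random graphs. Bandeira [1] located the bias at which a planted vertex becomes optimal with high probability; in our notation it is $\lambda\sim\sqrt{2\log n}$. These results describe typical objectives. We know of no published determination of either term in (2).

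The tool of Section 3 has antecedents in physics. The function $\Phi$ and the equations (6) have the form of the formal large dimension solution of the Kontsevich–Penner model, obtained by Chekhov and Makeenko [7] with the method of Brézin and Gross [4]. Identity (11) is a version of their master equation. Hamilton–Jacobi equations for matrix integrals go back to Matytsin [14]. For scalar translates the leading order was computed by Dean and Majumdar [9], and deviations of the extreme eigenvalue in the opposite direction are treated in [15]. Since we need error bounds in finite dimension, we prove what we use.

**Notation.**

$\mathrm{SYM}_m$ is the space of real symmetric $m\times m$ matrices with the inner product $\langle X,Y\rangle=\mathrm{Tr}(XY)$. Its norm, gradient and Laplace operator are $\|\cdot\|$, $\nabla$ and $\Delta$. We let $(W_t)_{t\ge0}$ be the Brownian motion on $\mathrm{SYM}_m$ with generator $\Delta$, started at $0$. The entries of $W_t$ have variance $t$ off the diagonal and $2t$ on it, and the law of $W_t$ is invariant under orthogonal conjugation.

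The standard normal density is $\varphi$, the all ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^t$. We set $u_+=\max(u,0)$ and $f[x,x']=(f(x)-f(x'))/(x-x')$, with $f[x,x]=f'(x)$.

Besides Itô's formula, we use two classical facts (see [3]). A convolution of log-concave functions is log-concave. A probability density $e^{-V}$ on an interval, with $V''>0$, has variance at most $\int e^{-V}/V''$.

## 2 Geometry of the normal cone

**Laplacians.**

For $w\in\mathbb R^{\binom n2}$, let $L(w)$ be the symmetric matrix with off-diagonal entries $-w_{ij}$ and zero row sums. By [12, Proposition 2.3], $N(X)$ is generated by the vectors $(-b_ib_j)_{i<j}$ with $b\in\mathrm{Ker}(X)$. Hence

$$N(J)=\{w\mid L(w)\succeq0\}.$$

For $x\in\{\pm1\}^n$, the *switching* $w_{ij}\mapsto x_ix_jw_{ij}$ is an isometry which maps $N(J)$ onto $N(xx^t)$.

Fix $\lambda\in\mathbb R$. Let the $w_{ij}$ be independent normal variables with mean $\lambda/\sqrt n$ and variance $1$, and set

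$$\alpha_n(\lambda):=\mathbb P(L(w)\succeq0).$$

In particular, $\alpha_n=\alpha_n(0)$.

**Separating the diagonal.**

Let $\xi_1,\dots,\xi_n$ be standard normal, and let $\eta$ be normal with mean $\lambda$ and variance $1/n$. These variables are independent of each other and of $W$. For $m\in\{n-1,n\}$, set

$$D_m:=diag(\xi_1+\eta,\dots,\xi_m+\eta),\qquad q_m:=\mathbb P(D_m+W_{1/n}\succeq0).$$

The equality in law used in the next proof appears, for $\lambda=0$, in [5].

PROPOSITION 2.1 *We have $q_n\le\alpha_n(\lambda)\le n\,q_{n-1}$.*

PROOF. Let $Y\in\mathrm{SYM}_n$ satisfy $Y\mathbf 1=0$. The normal variable $\langle L(w),Y\rangle/\sqrt n$ has mean $\lambda\mathrm{Tr}(Y)$ and variance

$$\frac1n\sum_{i<j}(y_{ii}+y_{jj}-2y_{ij})^2=\sum_iy_{ii}^2+\frac1n\mathrm{Tr}(Y)^2+\frac2n\|Y\|^2.$$

These are also the mean and variance of $\langle D_n+W_{1/n},Y\rangle$. So the compressions of $L(w)/\sqrt n$ and of $D_n+W_{1/n}$ to $\mathbf 1^\perp$ have the same law. This gives the first inequality.

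The compression of $W_{1/n}$ is a copy of $W_{1/n}$ of order $n-1$. For fixed $M\in\mathrm{SYM}_{n-1}$, the probability $\mathbb P(M+W_{1/n}\succeq0)$ is a nondecreasing function of the eigenvalues of $M$. By interlacing, the ordered eigenvalues of the compression of $D_n$ are at most those of the matrix obtained from $D_n$ by deleting its smallest diagonal entry. Summing over the $n$ possible deleted entries and taking expectations gives the second inequality. ∎

## 3 Translates of the semidefinite cone

In this section we construct a function $F(D,t)$ which approximates $-\log\mathbb P(D+W_t\succeq0)$. Throughout, $t>0$ and $D\in\mathrm{SYM}_m$ has eigenvalues $d_1\le\dots\le d_m$.

**The function $F$.**

For $x\in\mathbb R$ and $c>0$, set

$$R=\sqrt{x^2+4c},\qquad y=\tfrac12(R+x),\qquad z=\tfrac12(R-x).$$

Then $y,z>0$ and

$$y-z=x,\quad y+z=R,\quad yz=c,\quad \partial_xy=\frac yR,\quad\partial_xz=-\frac zR,\quad\partial_cy=\partial_cz=\frac1R.\tag{3}$$

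Given $a\in\mathbb R$, let $R_i,y_i,z_i$ be the values at $x=d_i-a$. Define

$$A:=\sum_i\frac1{R_i},\qquad B:=\sum_i\frac1{y_iR_i}=\sum_i\frac1{y_i^2+c},\qquad\Psi(a,c):=\sum_iz_i-\frac{ac}t.$$

Note that $\sum_iz_i/R_i=cB$. By (3),

$$\Psi_a=c\Big(B-\frac1t\Big),\quad\Psi_c=A-\frac at,\quad\Psi_{aa}=2c\sum_iR_i^{-3},\quad\Psi_{cc}=-2\sum_iR_i^{-3}.$$

As $a$ runs through $\mathbb R$, $B$ increases from $0$ to $m/c$. Hence, for $0<c<mt$, the function $\Psi(\cdot,c)$ has a unique minimizer $a(c)$, characterized by $tB=1$. We define

$$\chi(c):=\min_a\Psi(a,c),\qquad F(D,t):=\frac14\int_0^{mt}\chi'(c)_+^2\,dc,\tag{4}$$

$$\rho(D,t):=\max_{a<d_1}\Big(a-t\sum_i\frac1{d_i-a}\Big).\tag{5}$$

LEMMA 3.1 *(i) $\chi$ is strictly concave, $\chi(0+)=0$ and $\chi'(0+)=-\rho/t$.*

*(ii) If $\rho<0$, there is a unique pair $(a,c)$ with $c>0$ such that*

$$tA=a,\qquad tB=1.\tag{6}$$

*(iii) $F$ is of class $C^2$ on $\mathrm{SYM}_m\times(0,\infty)$. Where $\rho\ge0$, it vanishes together with its first and second derivatives.*

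PROOF. We have $\chi'(c)=\Psi_c(a(c),c)$ and $\chi''=\Psi_{cc}-\Psi_{ac}^2/\Psi_{aa}<0$. The equation $tB=1$ implies $t\le y_1^2+c\le mt$. So, as $c\to0$, the point $a(c)=d_1-y_1+c/y_1$ stays in a compact subset of $(-\infty,d_1)$. Each limit point $a_0$ satisfies $t\sum_i(d_i-a_0)^{-2}=1$, and is therefore the maximizer in (5). This proves (i).

As $c\to mt$, the equation $tB=1$ forces $y_i\to0$. Then $a(c)\to\infty$ while $A$ stays bounded, so $\chi'(c)\to-\infty$. Thus $\chi'$ has exactly one zero if $\rho<0$, which is (ii). If $\rho\ge0$, then $F=0$.

The sums $A,B$ are traces of analytic functions of $D$. By the implicit function theorem, $a(c)$ and $\chi'(c)$ are analytic in $(c,D,t)$. They extend analytically across $c=0$, because $a_0<d_1$ and $\partial_aB=2\sum_i(d_i-a_0)^{-3}>0$ there. Near a point with $\rho<0$, the zero of $\chi'$ is analytic in $(D,t)$, and hence so is $F$. Near a point with $\rho>0$, we have $F=0$.

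At a point with $\rho=0$, we have $\chi'(0)=0$ and $\chi''(0)=-2\sum_i(d_i-a_0)^{-3}<0$. Nearby, $\chi'(c)=(\tilde c-c)g(c,D,t)$, where $\tilde c=\tilde c(D,t)$ and $g>0$ are analytic, and $\tilde c$ vanishes at the point. Then

$$F=\tfrac14\,\tilde c_+^{\,3}\int_0^1(1-u)^2g(u\tilde c,D,t)^2\,du,$$

and (iii) follows. ∎

**Derivatives.**

The next result says that $e^{-F}$ nearly solves the heat equation.

PROPOSITION 3.2 *Set $\mathcal E:=\Delta F-\|\nabla F\|^2-\partial_tF$. Then:*

*(i) $0\le\mathcal E\le\|\nabla F\|/\sqrt t+1/(8t)$.*

*(ii) $\partial_tF\le m^2/(4t)$, and $|\sqrt{F(D+sI,t)}-\sqrt{F(D,t)}|\le\frac12|s|\sqrt{m/t}$ for $s\in\mathbb R$.*

*(iii) $F=0$ if $d_1\ge2\sqrt{mt}$, and $F\ge d_1^2/(4t)$ if $d_1\le0$.*

PROOF. By Lemma 3.1 (iii), it suffices to compute the derivatives of $F$ where $\rho<0$.

*Step 1: a closed formula.* Regarding $a,c$ as free variables, set

$$\Phi:=\frac{2a^2c-c^2}{8t^2}+\frac1{4t}\sum_i(z_i^2-2az_i)+\frac14\sum_{i,j}\log\Big(1+\frac c{y_iy_j}\Big).$$

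For a further real variable $d$, let $R,y,z$ be the values at $x=d-a$, and put

$$f(d):=\frac{(a-z)z}{2tR}-\frac12\sum_j\frac z{R(y_j+z)}.$$

Differentiation with respect to $d_i$ gives

$$\partial_i\Phi=f(d_i),\qquad\partial_i^2\Phi=f'(d_i)+\frac c{2R_i^4}.\tag{7}$$

The last term comes from the dependence of $f$ on $y_i$. From $R+R_j=(y+y_j)(y_j+z)/y_j$ we obtain

$$\frac z{y_j+z}\Big(\frac1R+\frac1{R_j}\Big)=\frac{z+z_j}{RR_j},\qquad\partial_c\log\Big(1+\frac c{yy_j}\Big)=\frac1{RR_j}\Big(1-\frac c{yy_j}\Big).\tag{8}$$

The fraction $z_i/(y_j+z_i)=c/(y_iy_j+c)$ is symmetric in $i,j$. Using (8) and $z^2=zR-c$, we get

$$\sum_if(d_i)=\frac1{2t}\Big(acB+cA-\sum_iz_i\Big)-\frac{cAB}2.$$

Therefore

$$\begin{aligned}\Phi_a&=\frac{ac}{2t^2}-\frac1{2t}\sum_iz_i-\sum_if(d_i)=\frac c2\Big(A-\frac at\Big)\Big(B-\frac1t\Big),\\ \Phi_c&=\frac{a^2-c}{4t^2}+\frac{cB-aA}{2t}+\frac{A^2-cB^2}4=\frac14\Big(A-\frac at\Big)^2-\frac c4\Big(B-\frac1t\Big)^2.\end{aligned}\tag{9}$$

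So $\Phi(a(c),c)$ has derivative $\chi'(c)^2/4$, and it tends to $0$ with $c$. Hence $F$ is the value of $\Phi$ at the solution of (6). From now on, $(a,c)$ is this solution.

By (9), $\Phi_a$ and $\Phi_c$ vanish there together with all their first derivatives. Thus (7) also gives $\partial_iF$ and $\partial_i^2F$. For a function of the eigenvalues, $\|\nabla F\|^2=\sum_i(\partial_iF)^2$ and $\Delta=\sum_i\partial_i^2+\sum_{i<j}(d_i-d_j)^{-1}(\partial_i-\partial_j)$. It follows that

$$\Delta F=\frac12\sum_{i,j}f[d_i,d_j]+\frac12\sum_if'(d_i)+\sum_i\frac c{2R_i^4},\tag{10}$$

first for distinct eigenvalues, and then in general by continuity.

*Step 2: a quadratic identity.* Put $\pi_j:=t/(y_j^2+c)$. By (6), $\sum_j\pi_j=1$ and $\sum_j\pi_jy_j=a$. For $k=0,1,2$, let $g_k:=\sum_j\pi_jy_j^k/(y_j+z)$. Then $g_1=1-zg_0$ and $g_2=a-zg_1$. By (8) and (6),

$$f(d)=\frac{(a-z)z}{2tR}-\frac{zA+cB}{2R}+\frac{zg_1}{2t}=-\frac{z^2g_0}{2t}.$$

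Write $v(d):=-2tf(d)=z^2g_0=z-a+g_2$, so that $v(d)+d=y+g_2$. We claim that

$$t\sum_jv[d,d_j]=-v(d)\,(v(d)+d).\tag{11}$$

Since $d-d_j=-(z-z_j)(y_j+z)/z$, we have

$$v[d,d_j]=-\frac z{y_j+z}\Big(1-\sum_k\frac{\pi_ky_k^2}{(y_k+z)(y_k+z_j)}\Big).$$

Multiply by $t=\pi_j(y_j^2+c)$ and sum over $j$. The left side of (11) becomes

$$-z(g_2+cg_0)+z\sum_{j,k}\frac{\pi_j\pi_ky_jy_k}{(y_j+z)(y_k+z)}\cdot\frac{y_k(y_j^2+c)}{y_jy_k+c}.$$

Symmetrizing in $j,k$ replaces the last fraction by $(y_j+y_k)/2$, so the double sum equals $g_1g_2$. The total is $-z(cg_0+zg_0g_2)=-z^2g_0(y+g_2)$. This proves (11).

The invariance $F(sD,s^2t)=F(D,t)$ for $s>0$ gives $2t\,\partial_tF=-\sum_id_if(d_i)$. Summing (11) over $d=d_i$ and comparing with (10), we find

$$\partial_tF=\frac12\sum_{i,j}f[d_i,d_j]-\|\nabla F\|^2,\qquad\mathcal E=\frac12\sum_if'(d_i)+\sum_i\frac c{2R_i^4}.\tag{12}$$

*Step 3: the bounds.* From $v=\sum_j\pi_jz^2/(y_j+z)$ we get $0\le\partial_zv\le\min(1,2v/z)$. As $f'=z\,\partial_zv/(2tR)$, this yields

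$$0\le f'\le\min\Big(\frac1{2t},\frac{2|f|}R\Big).$$

Moreover, $R_i^2\ge4c$ and $\sum_iR_i^{-2}\le B=1/t$. Now (12) and the Cauchy–Schwarz inequality give (i) and the first part of (ii).

Replacing $D$ by $D+sI$ replaces $\chi'$ by $\chi'-s/t$. The second part of (ii) is thus the triangle inequality in $L^2(0,mt)$.

If $d_1\ge2\sqrt{mt}$, the choice $a=\sqrt{mt}$ in (5) shows that $\rho\ge0$, so $F=0$. If $d_1\le0$, then $\rho<0$, and Jensen's inequality gives

$$v(d)\ge\frac{z^2}{a+z}\ge z-a=y-d\ge-d.$$

Since $f\le0$, this bound applied to $D+sI$ shows that $\frac d{ds}F(D+sI,t)\le(d_1+s)/(2t)$ for $0\le s\le-d_1$. Integrating and using $F\ge0$ completes the proof of (iii). ∎

**Gaussian measure.**

PROPOSITION 3.3 *Let $F=F(D,t)$ and $H=2+m+F$. Then*

$$F\le-\log\mathbb P(D+W_t\succeq0)\le F+12\sqrt{F\log H}+14\log H.$$

PROOF. By scaling, we may assume that $t=1$.

We have $(\partial_t-\Delta)e^{-F}=\mathcal Ee^{-F}\ge0$. By Itô's formula and localization, the bounded process $\exp(-F(D+W_s,1-s))$, $0\le s<1$, is a supermartingale. By Proposition 3.2 (iii), it tends to $1$ as $s\to1$ whenever $D+W_1$ is positive definite. As $D+W_1$ is almost surely nonsingular, Fatou's lemma gives the first inequality.

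For $0<\varepsilon\le1$, consider $u(D,t):=t^{-1/\varepsilon}e^{-(1+\varepsilon)F(D,t)}$. By Proposition 3.2 (i),

$$\frac{(\partial_t-\Delta)u}u=(1+\varepsilon)\big(\mathcal E-\varepsilon\|\nabla F\|^2\big)-\frac1{\varepsilon t}\le\frac2t\Big(\frac1{4\varepsilon}+\frac18\Big)-\frac1{\varepsilon t}\le0.$$

So, for $\delta,\sigma>0$, the process $u(D-\delta I+W_s,1+\sigma-s)$, $0\le s\le1$, is a bounded submartingale. If $D+W_1\not\succeq0$, then $F(D-\delta I+W_1,\sigma)\ge\delta^2/(4\sigma)$ by Proposition 3.2 (iii). Comparing $s=0$ with $s=1$, we obtain

$$\Big(\frac\sigma{1+\sigma}\Big)^{1/\varepsilon}e^{-(1+\varepsilon)F(D-\delta I,1+\sigma)}\le\mathbb P(D+W_1\succeq0)+e^{-\delta^2/(4\sigma)}.\tag{13}$$

Choose $\delta=1/H$, $\sigma=H^{-10}$ and $1/\varepsilon=\max(1,\sqrt{F/\log H})$. Proposition 3.2 (ii) gives $F(D-\delta I,1+\sigma)\le F+1$. Also $\log(1+1/\sigma)\le11\log H$, since $H\ge3$. Hence the left side of (13) is at least $e^{-K}$, where

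$$K:=F+12\sqrt{F\log H}+13\log H\le26H.$$

The last term of (13) is $e^{-H^8/4}\le e^{-K}/2$. The second inequality follows. ∎

## 4 The solid angle at a vertex

We now average Proposition 3.3 over the random matrices $D_m$ of Section 2. In this section $t=1/n$, the integer $n$ is large, and all implied constants depend on $\lambda$ only.

**The constants.**

For $b\in\mathbb R$ and $\theta>0$, define

$$M(b,\theta):=\int_0^\infty\varphi(x+b)e^{-\theta/x}dx,\qquad\ell(b,\theta):=\theta b+\log M(b,\theta).$$

Let $\nu_{b,\theta}$ be the probability measure on $(0,\infty)$ with density $\varphi(x+b)e^{-\theta/x}/M(b,\theta)$. All its moments, of positive or negative order, are finite. We set

$$\kappa(\lambda):=-\min_{\theta>0}\ \max_{b\in\mathbb R}\Big(\frac{\theta^2}2+\lambda\theta+\ell(b,\theta)\Big).\tag{14}$$

LEMMA 4.1 *We have $\partial_b^2\ell<0$. The value in (14) is attained at a unique pair $(b,\theta)$, and this pair satisfies*

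$$\int x^{-1}d\nu_{b,\theta}=b+\theta+\lambda.\tag{15}$$

*Moreover, $\kappa(\lambda)>0$ and $\kappa(0)>1$.*

PROOF. The derivative $\partial_b^2\ell$ equals the variance of $\nu_{b,\theta}$ minus $1$. It is negative, because the density has the form $e^{-V}$ with $V''=1+2\theta/x^3>1$. Furthermore,

$$\ell(b,\theta)\le\theta b+\log\mathbb P(\xi_1>b),\tag{16}$$

which tends to $-\infty$ as $|b|\to\infty$. So the inner maximum $\Lambda(\theta)$ in (14) is attained at a unique point, depending smoothly on $\theta$. Since $\ell$ is convex in $\theta$, the function $\Lambda$ is strictly convex.

As $\theta\to0$, we have $\ell(b,\theta)\to\log\mathbb P(\xi_1>b)$ for each $b$, whence $\liminf\Lambda(\theta)\ge0$. On the other hand, (16) gives $\Lambda(\theta)/\theta\to-\infty$, so $\Lambda$ takes negative values. As $\theta\to\infty$, the bound $\ell(0,\theta)\ge-\theta+\log\mathbb P(\xi_1>1)$ gives $\Lambda(\theta)\to\infty$. Hence $\Lambda$ has a unique minimizer, and its minimum is negative. Equation (15) is $\Lambda'(\theta)=0$.

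Finally, $1/x\ge2-x$ gives $M(b,1)<\int_{\mathbb R}\varphi(x+b)e^{x-2}dx=e^{-b-3/2}$. Thus $\Lambda(1)<-1$ when $\lambda=0$. ∎

From now on, $(b,\theta)$ is the pair from Lemma 4.1. We write $\kappa=\kappa(\lambda)$ and

$$\mu_k:=\int x^{-k}d\nu_{b,\theta},\qquad\beta=\beta(\lambda):=\frac43\sqrt{2\theta^3\mu_3}.\tag{17}$$

For $\lambda=0$, numerical quadrature gives $\theta\approx1.147$, $b\approx-0.270$, $\kappa\approx1.545$ and $\beta\approx2.87$. The proofs do not use these decimal values.

Both bounds below involve the function $h_c(x):=z/c=1/y$, with $y,z$ as in (3). It is positive, decreasing and convex on $\mathbb R$, and

$$\Psi(a,c)=c\Big(\sum_ih_c(d_i-a)-na\Big).$$

For $x>0$, it satisfies $h_c=1/x-ch_c^2/x$. Substituting this relation into itself gives

$$0\le\frac1x-h_c(x)\le\frac c{x^3},\qquad0\le h_c(x)-\frac1x+\frac c{x^3}\le\frac{2c^2}{x^5}\qquad(x>0).\tag{18}$$

**Upper bound.**

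PROPOSITION 4.2 *We have $\log q_{n-1}\le-\kappa n+\beta\sqrt n+O(\log n)$.*

PROOF. Let $\chi$ and $F$ be associated with $D_{n-1}$, and put $c_0:=\sqrt{2\theta/(n\mu_3)}$. We first show that, uniformly for $0<c\le c_0$,

$$\log\mathbb E\,e^{-\theta\chi(c)/c}\le\gamma(c):=-\kappa n+n\theta\mu_3c+C\log n.\tag{19}$$

We have $-\theta\chi(c)/c=\max_aG(a)$, where $G(a):=\theta na-\theta\sum_ih_c(d_i-a)$. As $h_c$ is decreasing, $G(a-s)\ge G(a)-\theta ns$ for $s\ge0$. Hence $\max_ae^{G(a)}\le\theta n\int_{\mathbb R}e^{G(a)}da$. Substituting $a=u+\eta$ and taking expectations, we get

$$\mathbb E\,e^{-\theta\chi(c)/c}\le\theta n\,e^{n(\theta^2/2+\lambda\theta)}\int_{\mathbb R}e^{\theta u+(n-1)\ell_c(u)}du,\tag{20}$$

where

$$\ell_c(u):=\theta u+\log\int_{\mathbb R}\varphi(x+u)e^{-\theta h_c(x)}dx.$$

The function $\ell_c$ is concave, since $h_c$ is convex.

We claim that, uniformly in $x\in\mathbb R$,

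$$e^{-\theta h_c(x)}=1_{\{x>0\}}\,e^{-\theta/x}\Big(1+\frac{\theta c}{x^3}\Big)+O(c^2).$$

For $x\ge c^{1/3}$, (18) bounds the error by $O\big(c^2e^{-\theta/x}(x^{-5}+x^{-6})\big)=O(c^2)$. For $x\le c^{1/3}$, we have $h_c(x)\ge h_c(c^{1/3})\ge c^{-1/3}-1$, and both the left side and the main term are $O(c^2)$. This proves the claim.

Consequently, for $|u-b|\le1$,

$$\ell_c(u)=\ell(u,\theta)+\theta c\int x^{-3}d\nu_{u,\theta}+O(c^2).$$

The integral is $\mu_3+O(|u-b|)$. By Lemma 4.1, $\ell(u,\theta)\le\ell(b,\theta)-\delta(u-b)^2$ on this interval, for some $\delta>0$. It follows that

$$\ell_c(u)\le\ell(b,\theta)+\theta\mu_3c+O(c^2)\qquad(|u-b|\le1).$$

It also follows that $\ell_c(b\pm1)\le\ell_c(b)-\delta/2$. By concavity, $\ell_c(u)\le\ell_c(b)-\delta|u-b|/2$ for $|u-b|\ge1$. Since $nc^2=O(1)$, the integral in (20) is $O\big(e^{n\ell(b,\theta)+n\theta\mu_3c}\big)$. This proves (19).

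Now put $k(c):=2\theta(c_0-c)/c_0^2$ on $[0,c_0]$. Use the inequality $(\chi')_+^2/4\ge k\chi'-k^2$ in (4), and integrate by parts. As $\chi(0+)=0=k(c_0)$, we obtain

$$F\ge\int_0^{c_0}\frac{\theta\chi(c)}c\cdot\frac{2c\,dc}{c_0^2}-\frac{4\theta^2}{3c_0}.$$

Here $2c\,dc/c_0^2$ is a probability measure with mean $2c_0/3$. By Jensen's inequality and (19),

$$\mathbb E\exp\int_0^{c_0}\Big(-\frac{\theta\chi(c)}c-\gamma(c)\Big)\frac{2c\,dc}{c_0^2}\le1.$$

Together with Proposition 3.3, this gives

$$\log q_{n-1}\le\log\mathbb E\,e^{-F}\le-\kappa n+\frac23n\theta\mu_3c_0+\frac{4\theta^2}{3c_0}+C\log n.$$

Each of the two middle terms equals $\beta\sqrt n/2$. ∎

**Lower bound.**

PROPOSITION 4.3 *We have $\log q_n\ge-\kappa n+\beta\sqrt n-O(n^{1/4}\sqrt{\log n})$.*

PROOF. Set

$$\zeta_i:=\xi_i-b,\qquad\hat\mu_k:=\frac1n\sum_{i=1}^n\zeta_i^{-k},\qquad s_0:=\sqrt{\frac{8\theta\mu_3}n}.$$

Let $\mathcal A$ be the event defined by the following two conditions.

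(a) All $\zeta_i$ are positive, and $|\hat\mu_k-\mu_k|\le K/\sqrt n$ for $k=1,3,5$.

(b) $s_0-1/n\le\hat\mu_1-b-\eta\le s_0$.

By Chebyshev's inequality, we can fix the constant $K$ so that (a) has probability at least $1/2$ under the product measure $\nu_{b,\theta}^{\otimes n}$.

We first estimate $\mathbb P(\mathcal A)$. Given $\zeta$ satisfying (a), condition (b) confines $\eta$ to an interval of length $1/n$. On this interval, $\eta-\lambda-\theta=O(n^{-1/2})$ by (15). Hence

$$\begin{aligned}-\frac n2(\eta-\lambda)^2&=\frac{n\theta^2}2-n\theta(\eta-\lambda)+O(1)\\&=n\Big(\frac{\theta^2}2+\lambda\theta+\theta b\Big)-n\theta\hat\mu_1+n\theta s_0+O(1).\end{aligned}$$

On the positive orthant, the law of $\zeta$ has density $M(b,\theta)^ne^{n\theta\hat\mu_1}$ with respect to $\nu_{b,\theta}^{\otimes n}$. The terms in $\hat\mu_1$ cancel, and we find

$$\log\mathbb P(\mathcal A)\ge-\kappa n+n\theta s_0-O(\log n).\tag{21}$$

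Next we bound $F=F(D_n,1/n)$ on $\mathcal A$. By Lemma 3.1 (i), $\sup_c(\chi(c)-nuc)=\int(\chi'(c)-nu)_+dc$, where $c$ ranges over $(0,1)$. Integration over $u\ge0$ gives

$$F=\frac n2\int_0^\infty\sup_c\big(\chi(c)-nuc\big)\,du.\tag{22}$$

Take $a=b+\eta$, so that the numbers $d_i-a$ are the $\zeta_i$. By (18) and (b),

$$\chi(c)\le\Psi(a,c)\le n\big(s_0c-\hat\mu_3c^2+2\hat\mu_5c^3\big).$$

For large $n$, the right side is negative at $c_1:=2s_0/\mu_3$. The function $\Psi(a,\cdot)$ is concave and vanishes at $0$, so it is negative for all $c\ge c_1$. For $c\le c_1$, we have $\chi(c)\le n(s_0c-\mu'c^2)$, where

$$\mu':=\hat\mu_3-2\hat\mu_5c_1=\mu_3+O(n^{-1/2}).$$

So the supremum in (22) is at most $n(s_0-u)_+^2/(4\mu')$, and

$$F\le\frac{n^2s_0^3}{24\mu'}=\frac{n\theta s_0}3+O(1).$$

In particular, $F=O(\sqrt n)$ on $\mathcal A$. Apply Proposition 3.3 conditionally on $D_n$ and use (21). This yields

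$$\log q_n\ge-\kappa n+\tfrac23n\theta s_0-O\big(n^{1/4}\sqrt{\log n}\big),$$

and $\frac23n\theta s_0=\beta\sqrt n$. ∎

**Vertices.**

We can now state the main result.

THEOREM 4.4 *Fix $\lambda\in\mathbb R$, and let $\kappa(\lambda),\beta(\lambda)>0$ be defined by (14) and (17). There is a constant $C=C(\lambda)$ such that, for all $n\ge2$,*

$$-C\,n^{1/4}\sqrt{\log n}\ \le\ \log\alpha_n(\lambda)+\kappa(\lambda)n-\beta(\lambda)\sqrt n\ \le\ C\log n.$$

*In particular, the normal cone of $\mathcal L_n$ at each cut matrix has solid angle*

$$\exp\Big(-\kappa(0)n+\beta(0)\sqrt n+O\big(n^{1/4}\sqrt{\log n}\big)\Big).$$

PROOF. For large $n$, combine Propositions 2.1, 4.2 and 4.3. The remaining values of $n$ are covered by enlarging $C$, since $\alpha_n(\lambda)\ge q_n>0$. The last assertion is the case $\lambda=0$, together with the switching symmetry. ∎

## 5 The max-cut problem

Give the edge $ij$ of the complete graph the weight $-w_{ij}$. The cut defined by $x\in\{\pm1\}^n$ then has weight $\frac12\sum_{i<j}w_{ij}(x_ix_j-1)$. Up to an affine change of the objective, (1) is therefore the semidefinite relaxation of max-cut. It has no gap precisely when $w$ is exact.

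COROLLARY 5.1 *For independent standard normal weights on the complete graph with $n$ nodes, the relaxation is exact with probability*

$$p_n=\exp\Big(-(\kappa(0)-\log2)\,n+\beta(0)\sqrt n+O\big(n^{1/4}\sqrt{\log n}\big)\Big).$$

PROOF. By [12, Theorem 2.5], the exact vectors form the union of the normal cones at the $2^{n-1}$ cut matrices. The intersection of any two of these cones lies in a hyperplane. Hence $p_n=2^{n-1}\alpha_n$, and Theorem 4.4 applies. ∎

The rate $\kappa(0)-\log2\approx0.852$ is positive by Lemma 4.1.

The parameter $\theta$ also has a meaning for the optimization problem. Let $\theta_0$ be its value for $\lambda=0$, and let $Z$ be the optimum value of (1) divided by $n^{3/2}$. Without conditioning, $Z$ tends to $1$ in probability [16]. On exact instances it concentrates at $\theta_0\approx1.147$.

COROLLARY 5.2 *For independent standard normal weights and every fixed $\varepsilon>0$,*

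$$\mathbb P\big(|Z-\theta_0|\ge\varepsilon\ \big|\ w\text{ is exact}\big)\le e^{-\varepsilon^2n+o(n)}.$$

PROOF. By switching, we may condition on $w\in N(J)$. Then $Z=n^{-3/2}\sum_{i<j}w_{ij}$. Taking $\theta=\theta_0$ in (14) shows that $\kappa(0)-\kappa(\lambda)\le\lambda\theta_0$. A shift of the Gaussian measure and Theorem 4.4 give, for fixed $\lambda$,

$$\mathbb E\big(e^{\lambda nZ}\mid w\in N(J)\big)=e^{\lambda^2(n-1)/4}\,\frac{\alpha_n(\lambda)}{\alpha_n(0)}\le e^{n(\lambda^2/4+\lambda\theta_0)+o(n)}.$$

Apply Markov's inequality with $\lambda=\pm2\varepsilon$. ∎

We have not determined the next term in Theorem 4.4. The factor $n^{1/4}\sqrt{\log n}$ enters only through Proposition 3.3; all the other errors in the proof are $O(\log n)$.

## References

[1] A.S. Bandeira. Random Laplacian matrices and convex relaxations. Foundations of Computational Mathematics 18 (2018) 345–379.

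[2] A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[3] H.J. Brascamp and E.H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22 (1976) 366–389.

[4] E. Brézin and D.J. Gross. The external field problem in the large $N$ limit of QCD. Physics Letters B 97 (1980) 120–124.

[5] A. Campbell, K. Luh, S. O'Rourke, S. Arenas-Velilla and V. Pérez-Abreu. Extreme eigenvalues of Laplacian random matrices with Gaussian entries. arXiv:2211.17175.

[6] M.K. de Carli Silva and L. Tunçel. Vertices of spectrahedra arising from the elliptope, the theta body, and their relatives. SIAM Journal on Optimization 25 (2015) 295–316.

[7] L. Chekhov and Yu. Makeenko. The multicritical Kontsevich–Penner model. Modern Physics Letters A 7 (1992) 1223–1236.

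[8] D. Cifuentes, C. Harris and B. Sturmfels. The geometry of SDP-exactness in quadratic optimization. Mathematical Programming 182 (2020) 399–428.

[9] D.S. Dean and S.N. Majumdar. Large deviations of extreme eigenvalues of random matrices. Physical Review Letters 97 (2006) 160201.

[10] H. Esfandiari and M. Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

[11] D. Hong, H. Lee and A. Wei. Optimal solutions and ranks in the max-cut SDP. arXiv:2109.02238.

[12] M. Laurent and S. Poljak. On a positive semidefinite relaxation of the cut polytope. Linear Algebra and its Applications 223/224 (1995) 439–461.

[13] M. Laurent and S. Poljak. On the facial structure of the set of correlation matrices. SIAM Journal on Matrix Analysis and Applications 17 (1996) 530–547.

[14] A. Matytsin. On the large-$N$ limit of the Itzykson–Zuber integral. Nuclear Physics B 411 (1994) 805–820.

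[15] B. McKenna. Large deviations for extreme eigenvalues of deformed Wigner random matrices. arXiv:1910.13566.

[16] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. Proceedings of the 48th Annual ACM Symposium on Theory of Computing (2016) 814–827.
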